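\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{A short proof of a global Carleman estimate for fourth order parabolic equations and application to null controllability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
You and Li proved a global Carleman estimate for $L^2$ weak solutions of a fourth order parabolic equation with boundary conditions $z=\Delta z=0$, bounded second order coefficients and a source in $L^2(0,T;H^{-1})$. Their proof starts from the Carleman estimate of Guerrero and Kassab and passes through an optimal control problem. We give a short proof of the same theorem that uses neither. It rests on the classical Carleman computation for the Laplacian, which we include, on the Lax--Milgram lemma and on Plancherel's theorem. The contraction principle then gives null controllability for $L^2$ initial data and globally Lipschitz nonlinearities $F(y,\nabla y,\nabla^2y)$, provided that the sum of the external force and $F(0,0,0)$ decays fast enough at the final time.
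\end{abstract}

\section{Introduction}

Let $\cO\subset\R^n$, $n\ge2$, be a bounded domain with smooth boundary. Fix $T>0$ and a nonempty open set $\omega\subset\cO$, and put $Q=\cO\times(0,T)$, $\Sigma=\partial\cO\times(0,T)$, $Q_\omega=\omega\times(0,T)$. The control system behind this paper is
\begin{equation}\label{system}
\begin{cases}
y_t+\Delta^2y+a_0y+B_0\cdot\nabla y+D:\nabla^2y+a_1\Delta y\\
\hspace{4cm}=F(y,\nabla y,\nabla^2y)+g+\chi_\omega v&\text{in }Q,\\
y=\Delta y=0&\text{on }\Sigma,\\
y(0)=y_0&\text{in }\cO.
\end{cases}
\end{equation}
The scalars $a_0,a_1$, the vector $B_0$ and the matrix $D$ are real and belong to $L^\infty(Q)$, and $g\in L^2(Q)$. One looks for a control $v\in L^2(Q_\omega)$ such that $y(T)=0$. As $D$ and $a_1$ are merely bounded, the adjoint equation contains terms that lie only in $H^{-2}$. A Carleman estimate with an $L^2$ source does not apply to it directly.

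In several space dimensions, Yu \cite{Yu} obtained null controllability for $\partial_t+\Delta^2$ by the Lebeau--Robbiano method. Guerrero and Kassab \cite{GK} proved the global Carleman estimate with an $L^2$ source, and Kassab \cite{K} treated semilinear equations with clamped boundary conditions. L\"u and Wang \cite{LW}, in the stochastic case, and Cui, Fu and Tian \cite{CFT} derived Carleman estimates from weighted identities and inequalities of fourth order. The estimate needed for \eqref{system} is due to You and Li \cite[Theorem 3.2]{YL}. Following the duality method of Imanuvilov and Yamamoto \cite{IY}, they apply the estimate of \cite{GK} to the optimality system of an extremal problem. They then prove weighted energy estimates, first for the optimal state and afterwards for the adjoint state. Zhang, Gao and Yuan \cite{ZGY} also pass from a fourth order $L^2$ estimate to an $H^{-2}$ estimate by duality, for a stochastic equation in one dimension.

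We prove the theorem of You and Li (Theorem \ref{main} below) without assuming any Carleman estimate. There is no fourth order weighted identity and no extremal problem in the proof. As in their statement, the constant may depend on the parameter $\lambda$ of the weight. The argument has three ingredients.
\begin{enumerate}
\item If $\mu^2=i\sigma$ with $\sigma$ real, then $\Delta^2-i\sigma=(\Delta-\mu)(\Delta+\mu)$. For our boundary conditions both factors are Dirichlet problems, and they satisfy the classical second order Carleman estimate uniformly in $\sigma$.
\item A rough source is removed by solving the same equation with a large constant added to the operator. This problem is coercive, and what remains has an $L^2$ source. The same coercivity bound controls the derivatives and the observation term.
\item The parabolic weight is the elliptic weight with a large parameter $\gamma(t)$ that depends on time. We localize to $|\gamma(t)-\tau|<1$, take the Fourier transform in $t$, and integrate over $\tau$.
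\end{enumerate}

The separate tools are known. The second order computation is that of Fursikov and Imanuvilov \cite{FI}; see \cite{Fu,RZ} for parabolic versions with a complex coefficient. Le Rousseau and Robbiano \cite{LR} and Le Rousseau and Zongo \cite{LZ} use factorization into second order operators to prove elliptic Carleman estimates for the bi-Laplacian; see also \cite{ZR}. The remainder in the second step is a Yosida regularization. A time cutoff followed by the Fourier transform is a usual way to exploit a resolvent estimate \cite{BZ}, and parabolic Carleman estimates are patched together from short time intervals in \cite{KT,KX}. Our contribution is to combine these tools into a direct proof, which we have not seen in the literature. For the application to globally Lipschitz $F$ we borrow an idea of Hern\'andez-Santamar\'ia, Le Balc'h and Peralta \cite{HLP}, also used in \cite{ZGY}: a large Carleman parameter makes the fixed point map a contraction.

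Section 2 introduces the weights, proves the second order estimate and defines weak solutions. Section 3 proves the global Carleman estimate. Section 4 deduces null controllability and compares the hypotheses with those of \cite{YL}.

\section{Preliminaries}

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\cO)$, and $\|\cdot\|_G$ for the $L^2$ norm on a set $G$. Functions are complex valued in Lemma \ref{second} and Proposition \ref{elliptic}; the parabolic problems are real. Let $V=H^2(\cO)\cap H^1_0(\cO)$, with antidual $V'$. The Dirichlet Laplacian is self-adjoint with domain $V$, and
\begin{equation}\label{basic}
\|w\|_{H^2(\cO)}\le C\|\Delta w\|,\qquad \|\nabla w\|^2\le\|w\|\,\|\Delta w\|\qquad(w\in V).
\end{equation}
Define $\Delta^2:V\to V'$ by $\langle\Delta^2w,v\rangle=(\Delta w,\Delta v)$. By self-adjointness,
\begin{equation}\label{navier}
w\in V,\ \ \Delta^2w\in L^2(\cO)\quad\Longrightarrow\quad\Delta w\in V,\ \ \Delta^2w=\Delta(\Delta w).
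\end{equation}
Thus this operator carries the boundary conditions $w=\Delta w=0$. For a triple $f=(f_0,f_1,f_2)$ of scalar, vector and matrix valued $L^2$ functions, define $\Gamma f\in V'$ by
\[
\langle\Gamma f,v\rangle=\sum_{k=0}^2(f_k,\nabla^kv).
\]

The weights are those of \cite{GK,YL}. Fix a nonempty open set $\omega_0$ with $\overline{\omega_0}\subset\omega$, and any $\eta\in C^4(\overline\cO)$ such that
\[
\eta>0\ \text{ in }\cO,\qquad\eta=0\ \text{ on }\partial\cO,\qquad|\nabla\eta|>0\ \text{ in }\overline\cO\setminus\omega_0 .
\]
Such functions exist by \cite{FI}. For $\lambda\ge1$ and $s>0$ put
\begin{gather*}
\phi=e^{\lambda(2\|\eta\|_\infty+\eta)}\ge1,\qquad\psi=\phi-e^{4\lambda\|\eta\|_\infty}<0,\\
\alpha=\frac{\psi(x)}{\sqrt{t(T-t)}},\qquad\xi=\frac{\phi(x)}{\sqrt{t(T-t)}},\qquad\gamma=\frac{s}{\sqrt{t(T-t)}}.
\end{gather*}
Then $s\alpha=\gamma\psi$ and $s\xi=\gamma\phi$, and $\gamma^me^{s\alpha}$ is bounded on $Q$ for every $m\ge0$. If $s\ge s_0(\sqrt T+T)$, then
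\begin{equation}\label{gamma}
\gamma\ge\frac{2s}{T}\ge s_0,\qquad|\gamma'|\le\frac{T}{2s^2}\gamma^3\le s_0^{-2}\gamma^3 .
\end{equation}
Constants $c$ depend only on $\cO,\omega,\omega_0,\eta$. Constants $C$ may also depend on $\lambda$, but on no other parameter.

For $\tau\in\R$ we have $\Delta_\tau:=e^{\tau\psi}\Delta e^{-\tau\psi}=S+A$, where
\[
Sw=\Delta w+\tau^2|\nabla\phi|^2w,\qquad Aw=-2\tau\nabla\phi\cdot\nabla w-\tau(\Delta\phi)w.
\]
The next lemma is the classical estimate for $\Delta_\tau$, with a spectral parameter added.

\begin{lemma}\label{second}
There is $\hat\lambda\ge1$ such that for each $\lambda\ge\hat\lambda$ there are $\tau_0\ge1$ and $C$ with
\[
\tau^{3/2}\|w\|\le C\|(\Delta_\tau+\mu)w\|+C\tau^{3/2}\|w\|_{\omega_0}
\]
for all $w\in V$, all $\tau\ge\tau_0$ and all $\mu\in\mathbb C$ satisfying $|\re\mu|\le|\im\mu|$.
\end{lemma}

\begin{proof}
Let $\tau\ge1$ and put
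\[
h=(\Delta_\tau+\mu)w,\qquad X^2=\tau^2\lambda^2\int_\cO\phi^3|w|^2,\qquad Y^2=\int_\cO\phi|\nabla w|^2 .
\]
On $V$ the operator $S$ is symmetric and $A$ is antisymmetric, so $(Sw,w)$ is real and $(Aw,w)$ is imaginary. Hence
\[
\|h\|^2\ge2\re\big((S+\re\mu)w,(A+i\im\mu)w\big)=2\re(Sw,Aw).
\]
Integration by parts, with $w=0$ and $\nabla w=(\partial_\nu w)\nu$ on $\partial\cO$, gives
\begin{align*}
2\re(\Delta w,Aw)&=4\tau\int_\cO\nabla^2\phi(\nabla w,\nabla\bar w)-\tau\int_\cO(\Delta^2\phi)|w|^2-2\tau\int_{\partial\cO}\partial_\nu\phi\,|\partial_\nu w|^2,\\
2\re(\tau^2|\nabla\phi|^2w,Aw)&=4\tau^3\int_\cO\nabla^2\phi(\nabla\phi,\nabla\phi)|w|^2 .
\end{align*}
Here $\nu$ is the outer normal, so $\partial_\nu\phi\le0$. Since $\nabla\phi=\lambda\phi\nabla\eta$ and $\nabla^2\phi=\lambda^2\phi\nabla\eta\otimes\nabla\eta+\lambda\phi\nabla^2\eta$, we get
\begin{equation}\label{comm}
4\tau^3\lambda^4\int_\cO|\nabla\eta|^4\phi^3|w|^2\le\|h\|^2+c\tau\lambda(X^2+Y^2)+C\tau\|w\|^2 .
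\end{equation}

To bound $Y$, set $Z=Y^2-\mu\int_\cO\phi|w|^2$. The condition on $\mu$ implies $Y^2\le|\re Z|+|\im Z|$. Expanding $(h,\phi w)$ and integrating by parts once, we find
\[
Z=\int_\cO(\tau^2|\nabla\phi|^2-\tau\Delta\phi)\phi|w|^2-\int_\cO(1+2\tau\phi)\,\bar w\,\nabla\phi\cdot\nabla w-(h,\phi w).
\]
Therefore $Y^2\le c(X^2+XY)+C\tau\|w\|^2+C\|h\|\|w\|$, and Young's inequality gives $Y^2\le cX^2+C\tau\|w\|^2+C\tau^{-1}\|h\|^2$. Inserting this in \eqref{comm}, we obtain
\[
\tau^3\lambda^3\int_\cO\big(4\lambda|\nabla\eta|^4-c_0\big)\phi^3|w|^2\le C\|h\|^2+C\tau^2\|w\|^2
\]
with $c_0$ independent of $\lambda$. Choose $\hat\lambda\ge1$ so that $4\hat\lambda|\nabla\eta|^4\ge c_0+1$ outside $\omega_0$. For $\lambda\ge\hat\lambda$ the left side is at least $\tau^3\|w\|^2-C\tau^3\|w\|_{\omega_0}^2$. The term $C\tau^2\|w\|^2$ is absorbed for large $\tau$.
\end{proof}

Finally, let $L=\partial_t+\Delta^2$, $L^*=-\partial_t+\Delta^2$ and $W=L^2(0,T;V)\cap H^1(0,T;V')$. We use the following standard facts \cite{LM}. The space $W$ embeds in $C([0,T];L^2(\cO))$, and integration by parts in time is valid in $W$. For $h\in L^2(0,T;V')$ and $y_0\in L^2(\cO)$ there is a unique $y\in W$ with $Ly=h$ and $y(0)=y_0$. The same holds for $L^*$ with data at $t=T$.

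\begin{definition}\label{weak}
Let $z_0\in L^2(\cO)$ and $g_0,\dots,g_n\in L^2(Q)$. A weak solution, or solution by transposition, of
\begin{equation}\label{adjoint}
\begin{cases}
-z_t+\Delta^2z+\sum_{i,j=1}^n\partial_i\partial_j(D_{ij}z)+\Delta(a_1z)=g_0+\sum_{i=1}^n\partial_ig_i&\text{in }Q,\\
z=\Delta z=0&\text{on }\Sigma,\\
z(T)=z_0&\text{in }\cO
\end{cases}
\end{equation}
is a function $z\in L^2(Q)$ such that
\[
\int_Qz\,Lw=\int_Q\Big(g_0w-\sum_{i=1}^ng_i\partial_iw-zD:\nabla^2w-a_1z\Delta w\Big)+(z_0,w(T))
\]
for all $w\in W$ with $Lw\in L^2(Q)$ and $w(0)=0$.
\end{definition}

\section{Global Carleman estimates for solutions defined by transposition}

We begin with a stationary estimate that is uniform in the time frequency $\sigma$.

\begin{proposition}\label{elliptic}
For each $\lambda\ge\hat\lambda$ there are $\tau_1\ge1$ and $C$ with the following property. If $\tau\ge\tau_1$, $\sigma\in\R$, $z\in V$ and $(\Delta^2-i\sigma)z=\Gamma f$, then
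\[
\sum_{k=0}^2\|\tau^{3-k}e^{\tau\psi}\nabla^kz\|^2\le C\sum_{k=0}^2\|\tau^ke^{\tau\psi}f_k\|^2+C\|\tau^{7/2}e^{\tau\psi}z\|_\omega^2 .
\]
\end{proposition}

\begin{proof}
Let $\tau\ge\tau_0$. In this proof $V$ carries the norm $\|v\|_V^2=\sum_{k=0}^2\tau^{4-2k}\|\nabla^kv\|^2$ and $V'$ the dual norm. Thus $\|\Delta_{\pm\tau}v\|\le C\|v\|_V$, and $\|h\|_{V'}\le\tau^{-2}\|h\|$ for $h\in L^2(\cO)$. Let $w=e^{\tau\psi}z$ and $P=e^{\tau\psi}(\Delta^2-i\sigma)e^{-\tau\psi}$, that is,
\[
\langle Pu,v\rangle=(\Delta_\tau u,\Delta_{-\tau}v)-i\sigma(u,v)\qquad(u,v\in V).
\]
By Leibniz' rule, $\|e^{\mp\tau\psi}\nabla^k(e^{\pm\tau\psi}v)\|\le C\tau^{k-2}\|v\|_V$ for $k\le2$. Hence
\[
\|\tau^{3-k}e^{\tau\psi}\nabla^kz\|\le C\tau\|w\|_V,\qquad\tau^2\|Pw\|_{V'}\le C\sum_{k=0}^2\|\tau^ke^{\tau\psi}f_k\|,
\]
and it is enough to prove
\begin{equation}\label{goal}
\tau\|w\|_V\le C\tau^2\|Pw\|_{V'}+C\tau^{7/2}\|w\|_\omega .
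\end{equation}
Fix $\mu$ with $\mu^2=i\sigma$. Then $|\re\mu|=|\im\mu|$, so Lemma \ref{second} applies to both $\mu$ and $-\mu$.

\medskip
\emph{Step 1: removing the rough source.} By \eqref{basic},
\[
\|(\Delta_{\pm\tau}-\Delta)v\|\le C\tau\|\nabla v\|+C\tau^2\|v\|\le\tfrac18\|\Delta v\|+C\tau^2\|v\| .
\]
So $\re\langle Pv,v\rangle\ge\frac12\|\Delta v\|^2-C\tau^4\|v\|^2$. We can therefore fix $K=K(\lambda)$ such that $M=P+K\tau^4$ satisfies $\|v\|_V^2\le C\re\langle Mv,v\rangle$. Taking imaginary parts gives $|\sigma|\|v\|^2\le|\langle Mv,v\rangle|+C\|v\|_V^2$. By the Lax--Milgram lemma $M:V\to V'$ is invertible, and these two inequalities give
\begin{equation}\label{coercive}
\|v\|_V+|\mu|\,\|v\|\le C\|Mv\|_{V'}\qquad(v\in V).
\end{equation}
Write $w=u+r$ with $u=M^{-1}Pw$. Then
\[
Pr=K\tau^4u,\qquad Mr=K\tau^4w,
\]
and \eqref{coercive} gives
\begin{equation}\label{ur}
\|u\|_V\le C\|Pw\|_{V'},\qquad\|r\|_V\le C\tau^2\|w\| .
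\end{equation}

\emph{Step 2: factorization.} Since $Pr\in L^2(\cO)$, we may apply \eqref{navier} to $e^{-\tau\psi}r$. It shows that $q=(\Delta_\tau+\mu)r$ belongs to $V$ and that $(\Delta_\tau-\mu)q=Pr=K\tau^4u$. Lemma \ref{second}, applied to $r$ and then to $q$, yields
\begin{equation}\label{twice}
\tau^3\|r\|\le C\tau^{3/2}\|q\|+C\tau^3\|r\|_{\omega_0}\le C\tau^4\|u\|+C\tau^{3/2}\big(\|q\|_{\omega_0}+\tau^2\|r\|_{\omega_0}\big).
\end{equation}

\emph{Step 3: the observation term.} Fix a real $\zeta\in C_c^\infty(\omega)$ equal to $1$ on $\omega_0$. The commutators $[\Delta_{\pm\tau},\zeta]=2\nabla\zeta\cdot\nabla+\Delta\zeta\mp2\tau\nabla\phi\cdot\nabla\zeta$ have norm at most $C\tau^{-1}$ from $V$ to $L^2(\cO)$, and
\[
\langle M(\zeta r)-\zeta Mr,v\rangle=([\Delta_\tau,\zeta]r,\Delta_{-\tau}v)-(\Delta_\tau r,[\Delta_{-\tau},\zeta]v).
\]
Thus $\|M(\zeta r)-K\tau^4\zeta w\|_{V'}\le C\tau^{-1}\|r\|_V\le C\tau\|w\|$. As $r=\zeta r$ on $\omega_0$, inequality \eqref{coercive} for $v=\zeta r$ gives
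\begin{equation}\label{local}
\|q\|_{\omega_0}+\tau^2\|r\|_{\omega_0}\le C\big(\|\zeta r\|_V+|\mu|\,\|\zeta r\|\big)\le C\tau^2\|w\|_\omega+C\tau\|w\| .
\end{equation}

By \eqref{ur} we have $\tau^4\|u\|\le C\tau^2\|Pw\|_{V'}$. With \eqref{twice} and \eqref{local} this implies
\[
\tau^3\|w\|\le\tau^3\|u\|+\tau^3\|r\|\le C\tau^2\|Pw\|_{V'}+C\tau^{7/2}\|w\|_\omega+C\tau^{5/2}\|w\| .
\]
The last term is absorbed for large $\tau$. Finally, \eqref{ur} gives $\tau\|w\|_V\le C\tau\|Pw\|_{V'}+C\tau^3\|w\|$, and \eqref{goal} follows.
\end{proof}

Next we let the large parameter depend on time.

\begin{proposition}\label{parabolic}
For each $\lambda\ge\hat\lambda$ there are $s_0\ge1$ and $C$ with the following property. Let $s\ge s_0(\sqrt T+T)$, and let $z\in W$ satisfy $L^*z=\Gamma f$ for almost every $t$, where $\gamma^ke^{s\alpha}f_k\in L^2(Q)$ for $k=0,1,2$. Then
\begin{equation}\label{carleman}
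\sum_{k=0}^2\|\gamma^{3-k}e^{s\alpha}\nabla^kz\|_Q^2\le C\sum_{k=0}^2\|\gamma^ke^{s\alpha}f_k\|_Q^2+C\|\gamma^{7/2}e^{s\alpha}z\|_{Q_\omega}^2 .
\end{equation}
\end{proposition}

\begin{proof}
Fix a real $\rho\in C_c^\infty(-1,1)$ with $\int\rho^2=1$, and set $\rho_\tau(t)=\rho(\gamma(t)-\tau)$ for $\tau\in\R$. As $\gamma\to\infty$ at both ends of $(0,T)$, we have $\rho_\tau\in C_c^\infty(0,T)$. Take $s_0\ge\tau_1+1$. By \eqref{gamma}, $\rho_\tau$ vanishes identically unless $\tau\ge\tau_1$, and for each $t$
\begin{equation}\label{average}
\int_\R\rho_\tau(t)^2\,d\tau=1,\qquad\int_\R\rho_\tau'(t)^2\,d\tau=\gamma'(t)^2\int_\R(\rho')^2\le Cs_0^{-4}\gamma(t)^6 .
\end{equation}

Extended by zero, $\rho_\tau z$ belongs to $L^2(\R;V)\cap H^1(\R;V')$ and solves $L^*(\rho_\tau z)=\Gamma(\rho_\tau f)-\rho_\tau'z$. The Fourier transform in $t$ turns $L^*$ into $\Delta^2-i\sigma$. We apply Proposition \ref{elliptic} for almost every $\sigma$ and integrate in $\sigma$. By Plancherel's theorem,
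\begin{align*}
\sum_{k=0}^2\|\rho_\tau\tau^{3-k}e^{\tau\psi}\nabla^kz\|_Q^2\le{}&C\sum_{k=0}^2\|\rho_\tau\tau^ke^{\tau\psi}f_k\|_Q^2+C\|\rho_\tau\tau^{7/2}e^{\tau\psi}z\|_{Q_\omega}^2\\
&+C\|\rho_\tau'e^{\tau\psi}z\|_Q^2 .
\end{align*}
On the support of $\rho_\tau$ we have $|\gamma-\tau|\le1$, hence $\frac12\le\gamma/\tau\le2$ and $|s\alpha-\tau\psi|\le\|\psi\|_\infty$. After changing $C$, we may therefore replace the powers of $\tau$ by those of $\gamma$, and $e^{\tau\psi}$ by $e^{s\alpha}$. Now integrate over $\tau$ and use \eqref{average}. The result is \eqref{carleman} with the extra term $Cs_0^{-4}\|\gamma^3e^{s\alpha}z\|_Q^2$ on the right. This term is finite, and it is absorbed when $s_0$ is large.
\end{proof}

We can now prove the main result, which is \cite[Theorem 3.2]{YL}.

\begin{theorem}\label{main}
There is $\hat\lambda>0$ such that for every
\[
\lambda\ge\hat\lambda\big(1+\|D\|_{L^\infty(Q)}^{1/2}+\|a_1\|_{L^\infty(Q)}^{1/2}\big)
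\]
there are $s_0(\lambda)>0$ and $C=C(\lambda)$ with the following property. For all $s\ge s_0(\lambda)(\sqrt T+T)$, $z_0\in L^2(\cO)$ and $g_0,\dots,g_n\in L^2(Q)$, every weak solution $z\in L^2(Q)$ of \eqref{adjoint} belongs to $W$ and satisfies
\begin{align*}
&\int_Qe^{2s\alpha}\Big(s^6\lambda^8\xi^6|z|^2+s^4\lambda^6\xi^4|\nabla z|^2+s^2\lambda^4\xi^2|\Delta z|^2+s^2\lambda^4\xi^2|\nabla^2z|^2\Big)\,dxdt\\
&\qquad\le C\int_Qe^{2s\alpha}\Big(|g_0|^2+\sum_{i=1}^n(s\lambda\xi)^2|g_i|^2\Big)\,dxdt+C\int_{Q_\omega}e^{2s\alpha}s^7\lambda^8\xi^7|z|^2\,dxdt .
\end{align*}
\end{theorem}

\begin{proof}
Take $\hat\lambda\ge1$ from Lemma \ref{second}. Put
\[
f_0=g_0,\qquad f_1=-(g_1,\dots,g_n),\qquad f_2=-z(D+a_1I).
\]
These functions are in $L^2(Q)$, so there is $\tilde z\in W$ with $L^*\tilde z=\Gamma f$ and $\tilde z(T)=z_0$. Integration by parts in time shows that $\int_Q(z-\tilde z)Lw=0$ for every test function $w$ of Definition \ref{weak}. As $Lw$ ranges over all of $L^2(Q)$, we have $z=\tilde z\in W$. Thus \eqref{carleman} holds for $z$.

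The condition on $\lambda$ gives $|f_2|\le c\lambda^2|z|$. By \eqref{gamma},
\[
\|\gamma^2e^{s\alpha}f_2\|_Q^2\le Cs_0^{-2}\|\gamma^3e^{s\alpha}z\|_Q^2,
\]
and this term is absorbed after increasing $s_0(\lambda)$. What remains is the stated inequality, because $\gamma\le s\xi\le C\gamma$, $|\Delta z|^2\le n|\nabla^2z|^2$, and $C$ may depend on $\lambda$.
\end{proof}

\section{Null controllability of the semilinear equation}

We first write down the dual form of Proposition \ref{parabolic}, by the usual argument of \cite{FI}. Let $E\subset L^2(Q)$ be the Hilbert space with norm $\|h\|_E=\|\gamma^{-3}e^{-s\alpha}h\|_Q$.

\begin{theorem}\label{linear}
Let $\lambda\ge\hat\lambda$ and $s\ge s_0(\sqrt T+T)$, with $s_0$ as in Proposition \ref{parabolic}. There is a linear map $h\mapsto(w_h,v_h)$ from $E$ to $W\times L^2(Q_\omega)$ such that $Lw_h=h+\chi_\omega v_h$, $w_h(0)=w_h(T)=0$ and
\begin{equation}\label{cost}
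\sum_{k=0}^2\|\gamma^{-k}e^{-s\alpha}\nabla^kw_h\|_Q^2+\|\gamma^{-7/2}e^{-s\alpha}v_h\|_{Q_\omega}^2\le C\|h\|_E^2,
\end{equation}
where $C$ does not depend on $s$.
\end{theorem}

\begin{proof}
Let $\mathcal H$ be the Hilbert space of pairs $(w,v)\in L^2(0,T;V)\times L^2(Q_\omega)$ whose squared norm is given by the left side of \eqref{cost}. Its weights have positive lower bounds. For $z\in W$ we can thus define $Jz=(w^z,v^z)\in\mathcal H$ by
\[
\big(Jz,(w,v)\big)_{\mathcal H}=\int_0^T\langle L^*z,w\rangle\,dt-\int_{Q_\omega}zv\qquad\text{for all }(w,v)\in\mathcal H .
\]
Testing with pairs compactly supported in time, we see that $L^*z=\Gamma f$ with $f_k=\gamma^{-2k}e^{-2s\alpha}\nabla^kw^z$, and that $z=-\gamma^{-7}e^{-2s\alpha}v^z$ in $Q_\omega$. Hence \eqref{carleman} gives $\|\gamma^3e^{s\alpha}z\|_Q\le C\|Jz\|_{\mathcal H}$.

It follows that $Jz\mapsto\int_Qhz$ is a well defined functional on $J(W)$, of norm at most $C\|h\|_E$. Let $(w_h,v_h)$ be its Riesz representative in the closure of $J(W)$. This pair is linear in $h$, satisfies \eqref{cost}, and
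\[
\int_0^T\langle L^*z,w_h\rangle\,dt=\int_Q(h+\chi_\omega v_h)z\qquad\text{for all }z\in W.
\]
Taking $z$ compactly supported in time gives $Lw_h=h+\chi_\omega v_h$, so $w_h\in W$. For general $z\in W$ the identity then reduces to $(z(0),w_h(0))=(z(T),w_h(T))$. Hence $w_h(0)=w_h(T)=0$.
\end{proof}

Now let $F:\R\times\R^n\times\R^{n^2}\to\R$ be globally Lipschitz, and set
\[
N(y)=F(y,\nabla y,\nabla^2y)+g-a_0y-B_0\cdot\nabla y-D:\nabla^2y-a_1\Delta y .
\]
System \eqref{system} reads $Ly=N(y)+\chi_\omega v$, $y(0)=y_0$. There is a number $\ell$, depending only on $n$, the Lipschitz constant of $F$ and the $L^\infty$ norms of the coefficients, such that
\begin{equation}\label{lip}
|N(y_1)-N(y_2)|\le\ell\sum_{k=0}^2|\nabla^k(y_1-y_2)|\quad\text{a.e. in }Q.
\end{equation}
For $y_0\in L^2(\cO)$ and $v\in L^2(Q_\omega)$ the system has a unique solution in $W$. Indeed, if $Ly=h$ and $y(0)=0$, the energy identity gives $\|e^{-mt}\Delta y\|_Q^2\le(4m)^{-1}\|e^{-mt}h\|_Q^2$. By \eqref{basic} and \eqref{lip}, the Picard map is therefore a contraction for the norm $\|e^{-mt}\Delta y\|_Q$ when $m$ is large.

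As in \cite{YL}, let $\tilde\alpha$ and $\tilde\xi$ be obtained from $\alpha$ and $\xi$ by replacing $t$ with $\max\{t,T/2\}$.

\begin{theorem}\label{semilinear}
Let $F$ be globally Lipschitz and $\lambda\ge\hat\lambda$. There is $s_1=s_1(\lambda,\ell)$ with the following property. Suppose that
\begin{equation}\label{decay}
\tilde\xi^{-3}e^{-s\tilde\alpha}\big(g+F(0,0,0)\big)\in L^2(Q)\quad\text{for some }s\ge s_1(\sqrt T+T).
\end{equation}
Then for every $y_0\in L^2(\cO)$ there is $v\in L^2(Q_\omega)$ such that the solution of \eqref{system} satisfies $y(T)=0$. If $F\equiv0$, there is a unique such control of minimal norm.
\end{theorem}

\begin{proof}
Let $\bar y\in W$ solve \eqref{system} with $v=0$. Choose a smooth function $\kappa(t)$ equal to $1$ on $[0,T/4]$ and to $0$ on $[T/2,T]$, and put $p=\kappa\bar y$. Then $Lp=\kappa N(\bar y)+\kappa'\bar y\in L^2(Q)$. Take $s_1\ge s_0$ and define
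\[
\Lambda(h)=N(p+w_h)-Lp\qquad(h\in E).
\]
The function $\Lambda(0)\in L^2(Q)$ vanishes for $t<T/4$ and equals $g+F(0,0,0)$ for $t>T/2$. So $\Lambda(0)\in E$ by \eqref{decay}. Since $\gamma\ge s_1\ge1$, we have $\gamma^{-3}\le s_1^{-1}\gamma^{-k}$ for $k\le2$. Thus \eqref{lip} and \eqref{cost} give
\[
\|\Lambda(h_1)-\Lambda(h_2)\|_E\le\frac{\ell}{s_1}\sum_{k=0}^2\|\gamma^{-k}e^{-s\alpha}\nabla^kw_{h_1-h_2}\|_Q\le\frac{C\ell}{s_1}\|h_1-h_2\|_E .
\]
For $s_1=\max\{s_0,2C\ell\}$, the map $\Lambda$ is a contraction of $E$. Let $h$ be its fixed point and $y=p+w_h$. Then
\[
Ly=Lp+h+\chi_\omega v_h=N(y)+\chi_\omega v_h,\qquad y(0)=y_0,\qquad y(T)=0.
\]
If $F\equiv0$, the null controls form a nonempty closed affine subspace of $L^2(Q_\omega)$, which has a unique element of least norm.
\end{proof}

\begin{remark}
Theorem \ref{semilinear} gives Theorems 4.1 and 4.2 of \cite{YL} under the hypotheses used in their proofs, which include large Carleman parameters. It also weakens the assumption $y_0\in H^2(\cO)\cap H_0^1(\cO)$ of the latter to $y_0\in L^2(\cO)$.

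As printed, \cite[Theorem 4.2]{YL} has only the standing assumption that $F$ is locally Lipschitz, and it puts the decay condition on $g$ alone. Its proof, however, takes $F\in W^{1,\infty}$ and applies the linear result to the source $g+F(0,0,0)$. We do not prove the printed version, because it is false. To see this, let $\overline\omega\subset\cO$, and let $g$ and all the coefficients vanish.

(a) Take $F=y^2$. Fix $\zeta\in C_c^\infty(\cO\setminus\overline\omega)$ with $\int_\cO\zeta^8=1$ and put $b(t)=\int_\cO\zeta^8y$. Since $|\Delta^2(\zeta^8)|\le C_\zeta\zeta^4$, Young's and Jensen's inequalities give $b'\ge\frac12b^2-C_\zeta'$ for every control. If $b(0)$ is large, no solution exists up to time $T$.

(b) Take $F\equiv1$, and continue the solution beyond $T$ with zero control. By local parabolic regularity up to the boundary, $y$ is smooth near $\partial\cO\times\{T\}$. On the boundary $y_t=0$, so $\Delta^2y(T)=1$ on $\partial\cO$. Hence $y(T)\ne0$ for every control.
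\end{remark}

\end{document}
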